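\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\medskip\noindent{\bf #1 :}}

\begin{document}

\title{\bf Does Localized Spatial Depth at One Scale Determine the Distribution?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Localized spatial depth (LSPD) was introduced by Dutta and Ghosh as a feature for classification. It tends to the density at small scales and to spatial depth at large scales. We ask whether LSPD at one fixed scale determines the distribution. With the Laplace kernel it always does, and the inversion is stable. With the Gaussian kernel the answer depends on smoothness. Every real-analytic density is determined among all $C^\infty$ densities, even by its LSPD near a single point. However, for every dimension $d\ge2$, every scale and every finite $m$, there are two different positive $C^m$ densities with exactly the same Gaussian LSPD. For these two classes, no classifier based on LSPD at that scale does better than tossing a coin. The example comes from a symmetry-breaking bifurcation in a nonlocal eikonal equation. A given pair of densities can share its Gaussian LSPD only at a discrete set of scales.
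\end{abstract}

\section{Introduction}

A depth based classifier for distributions $F_1,\ldots,F_J$ on $\R^d$ replaces an observation $x$ by its $J$ depths and fits a decision rule to these features. Before choosing the rule, one would like to know that different classes have different depth functions. We study this question for the localized spatial depth of Dutta and Ghosh \cite{DG}. Let $u(t)=t/\|t\|$ with $u(0)=0$. Let $K(t)=g(\|t\|)$ be a continuous density with $g$ decreasing, and put $K_h(t)=h^{-d}K(t/h)$. For $X\sim F$, define
\[
\Gamma_h(x,F)=E[K_h(x-X)]-\big\|E[K_h(x-X)\,u(x-X)]\big\|.
\]
Then $\mathrm{LSPD}_h(x,F)=\max(1,h^d)\,\Gamma_h(x,F)$, and the feature vector at scale $h$ is $z_h(x)=(\mathrm{LSPD}_h(x,F_j))_{j\le J}$. Under mild conditions, $\mathrm{LSPD}_h$ converges to the density as $h\to0$, and to a multiple of the spatial depth $1-\|E\,u(x-X)\|$ as $h\to\infty$ \cite{DG}. A classifier, however, uses scales $0<h<\infty$. \emph{Does the function $\mathrm{LSPD}_h(\cdot,F)$, for one such $h$, determine $F$?}

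The first term of $\Gamma_h$ is the convolution $K_h*F$, which determines $F$ whenever the Fourier transform $\widehat K$ has no zeros. Two examples show that the second term can cancel much of it. In example {\bf E1}, let $d=1$ and let $F$ have no atoms. Then
\[
\Gamma_h(x,F)=2\min\big\{E[K_h(x-X);X<x],\ E[K_h(x-X);X>x]\big\},
\]
so at each point only one side of the distribution is seen. In example {\bf E2}, let $F_\alpha=(1-\alpha)N_d(0,I_d)+\alpha\delta_0$. Both components contribute vectors in the direction of $x$, so $\Gamma_h(x,F_\alpha)=(1-\alpha)\Gamma_h(x,F_0)$ for $x\ne0$. The contribution of the atom cancels everywhere except at the origin.

Characterization has been studied for several other depths. The vector field $E\,u(x-X)$ determines $F$ \cite{Ko}, and a recent preprint \cite{SD} obtains characterization by spatial depth itself. Halfspace depth does not have this property \cite{Na}. The $h$-depth is a kernel mean embedding, so its characterization is a linear problem \cite{WN}. The eikonal depth of \cite{MM} determines the density through a local equation. For local depths, the results of \cite{DG,FANV} recover the density in the limit of extreme localization. We know of no result, positive or negative, for LSPD at a fixed scale.

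In Section 2 we show that one scale always suffices for the Laplace kernel. Sections 3 and 4 concern the Gaussian kernel, which is the choice suggested in \cite{DG}. One scale suffices for $C^\infty$ densities under a weak nondegeneracy condition (Section 3). Our main result is that, for $d\ge2$, no finite order of smoothness is enough (Section 4). Section 5 treats several scales, and Section 6 lists what remains open. The proofs are collected in the Appendix.

\section{Identifiability with the Laplace kernel}

Put $V(t)=\int_{\|t\|}^\infty g(s)\,ds$, so that $\nabla V=-Ku$. We call $P_h(x,F)=E\,V((x-X)/h)$ the \emph{potential} of $F$. If $F$ has no atoms, then
\begin{equation}\label{pot}
\Gamma_h(\cdot,F)=K_h*F-h^{1-d}\,\|\nabla P_h(\cdot,F)\|.
\end{equation}
For the Laplace kernel $K(t)=c_de^{-\|t\|}$ we have $V=K$. So $p=K_h*F$ solves the discounted eikonal equation $p-h\|\nabla p\|=\Gamma_h(\cdot,F)$.

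\begin{theorem}
Let $K$ be the Laplace kernel, $d\ge1$ and $h>0$.

\noindent (a) For arbitrary distributions $F_1$ and $F_2$,
\[
\sup_x|K_h*F_1(x)-K_h*F_2(x)|\le3\sup_x|\Gamma_h(x,F_1)-\Gamma_h(x,F_2)|.
\]
If they have no atoms, $3$ can be replaced by $1$. In particular, $\mathrm{LSPD}_h(\cdot,F)$ determines $F$.

\noindent (b) If $F$ has no atoms, then $K_h*F(x)=\sup_\gamma\int_0^\infty e^{-s}\,\Gamma_h(\gamma(s),F)\,ds$, where $\gamma$ ranges over the $C^1$ paths with $\gamma(0)=x$ and $\|\gamma'\|\le h$.
\end{theorem}

Once the equation has been noticed, the proof uses the classical comparison argument and control representation for Hamilton--Jacobi equations \cite{BC}, with an extra step for atoms. Related results recover a function from the norm of its gradient, given convexity \cite{BCD} or its critical values \cite{DS}. The potentials here are not convex, but at a critical point of $p$ the depth equals $p$, so it supplies the critical values.

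\section{Recovery of smooth densities with the Gaussian kernel}

From now on, $K(t)=(2\pi)^{-d/2}e^{-\|t\|^2/2}$. The first term in (\ref{pot}) is then a nonlocal function of the potential, and the comparison argument no longer applies. However, that term is analytic, while the second term is typically singular at a maximum of the potential. This allows the two terms to be separated. We call a $C^\infty$ function \emph{flat} at a point if all its derivatives of positive order vanish there.

\begin{theorem}
Let $d\ge1$ and $h>0$, and let $F_1,F_2$ have $C^\infty$ densities. Suppose that $P_h(\cdot,F_1)$ has a local maximum at $x_0$ and is not flat there. If $\mathrm{LSPD}_h(\cdot,F_1)=\mathrm{LSPD}_h(\cdot,F_2)$ in a neighborhood of $x_0$, then $F_1=F_2$. Such a point $x_0$ exists whenever the density of $F_1$ is real-analytic.
\end{theorem}

This covers, for instance, all finite mixtures of nonsingular normal and $t$ distributions, with any number of modes.

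\section{Two classes with the same Gaussian LSPD}

The proof of Theorem 2 uses an entire Taylor series. The next theorem shows that infinite smoothness is really needed, even if the maximum is nondegenerate and the depths agree on all of $\R^d$.

\begin{theorem}
Let $d\ge2$, $h>0$ and $m\in\mathbb N$. There are distributions $F_1\ne F_2$ on $\R^d$ such that
\[
\mathrm{LSPD}_h(x,F_1)=\mathrm{LSPD}_h(x,F_2)\quad\mbox{for all }x\in\R^d,
\]
with the following further properties.

\noindent (a) Their densities $f_1,f_2$ are positive and $C^m$, and all derivatives of orders $0,\ldots,m$ are $O(\|x\|^{-d-3})$ at infinity.

\noindent (b) Each potential has exactly one critical point, a nondegenerate maximum.

\noindent (c) $f_2=f_1\circ R$ for a rotation $R$, and $z_h(X)$ has the same distribution under $F_1$ and $F_2$.
\end{theorem}

By (c), under equal priors every classifier that is a function of $z_h$ has misclassification probability exactly $1/2$. The Bayes risk is smaller, because $F_1\ne F_2$.

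We outline the construction for $h=1$. There is a smoothing convolution operator $L$ with $LV=K$. We seek potentials $M+w$ and $M-w$, where $R$ preserves $M$ and changes the sign of $w$. The two depths agree precisely when
\begin{equation}\label{main}
\|\nabla M+\nabla w\|-\|\nabla M-\nabla w\|=2Lw.
\end{equation}
To first order, this says that $-w(x)$ is the integral of $Lw$ along the gradient line of $M$ from the mode to $x$. We deform a spherical $M$ so that a thin bundle of gradient lines zigzags for a long distance near a point $z$, and later widens near a point $y$. The value $Lw(z)$ then determines $w$ near $y$, and this feeds back into $Lw(z)$. The points can be chosen so that the feedback is positive, and it can be made so strong that the Leray--Schauder index of the solution $w=0$ changes. As in Krasnosel'skii's bifurcation principle \cite{Kr}, the change forces a nonzero solution. The standard theorem does not apply directly, because the domain is unbounded and the nonlinear term loses a derivative. We handle both difficulties by weighted energy estimates.

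\section{Identifiability from several scales}

The classifier in \cite{DG} aggregates over scales drawn from a continuous distribution. For any fixed pair of densities, such a draw avoids the situation of Theorem 3 with probability one.

\begin{theorem}
Let $d\ge1$, and let $F_1\ne F_2$ have densities. For each $H<\infty$, only finitely many $h\in(0,H]$ satisfy $\mathrm{LSPD}_h(\cdot,F_1)=\mathrm{LSPD}_h(\cdot,F_2)$.
\end{theorem}

\section{Concluding remarks}

The Laplace and Gaussian kernels both give injective convolution operators, but they behave differently inside LSPD. With the Laplace kernel, one scale determines every distribution. With the Gaussian kernel and $d\ge2$, every scale fails for some pair of $C^m$ densities, although each pair is separated by almost every scale. This is a reason for the multiscale approach that holds already at the population level.

All our results carry over to data standardized by a fixed common matrix, by a linear change of variables. For $d=2$, the two classes constructed for Theorem 3 have the same scalar covariance matrix, since they are invariant under a rotation of order at least three. So that example also survives classwise standardization, at a rescaled value of $h$. We have not treated classwise standardization for $d\ge3$. For the Gaussian kernel, we also leave open the case $d=1$ beyond Theorem 2, and the case of $C^\infty$ densities whose potentials are flat at every maximum. Finally, our two densities are close to each other. We do not know how small the Bayes risk can be for two classes with the same Gaussian LSPD.

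\section*{Appendix : Proofs and Mathematical Details}

Replacing $X$ by $X/h$, we take $h=1$ in the proofs of Theorems 1--3 and drop it from the notation.

\head{Proof of Theorem 1 (a)} Let $\Delta=\sup_x|\Gamma(x,F_1)-\Gamma(x,F_2)|$, $v_j(x)=E_{F_j}[K(x-X)u(x-X)]$ and $a_j(x)=K(0)F_j(\{x\})$. For a unit vector $e$, dominated convergence gives $v_j(x+se)\to v_j(x)+a_j(x)e$ as $s\downarrow0$. Hence
\[
a_j(x)=\max_{\|e\|=1}\Big\{\Gamma(x,F_j)-\lim_{s\downarrow0}\Gamma(x+se,F_j)\Big\},
\]
and so $|a_1-a_2|\le2\Delta$. The function $w=K*F_1-K*F_2$ is continuous and vanishes at infinity. After relabeling, $w(x_0)=\sup|w|$ for some $x_0$. The one-sided derivative of $w$ at $x_0$ in the direction $e$ is $-(v_1-v_2)\cdot e-(a_1-a_2)$, and it is at most $0$ for every $e$. Thus $\|v_1-v_2\|\le a_1-a_2$ at $x_0$, and
\[
w(x_0)\le\Delta+\|v_1(x_0)-v_2(x_0)\|\le\Delta+a_1(x_0)-a_2(x_0).
\]
This gives both inequalities. Since $\widehat K(\xi)=(1+\|\xi\|^2)^{-(d+1)/2}>0$, $w=0$ implies $F_1=F_2$. \hfill$\Box$

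\head{Proof of Theorem 1 (b)} Here $p=K*F$ is bounded and $C^1$. For every admissible path,
\[
p(x)=\int_0^\infty e^{-s}\{p(\gamma)-\nabla p(\gamma)\cdot\gamma'\}\,ds\ge\int_0^\infty e^{-s}\,\Gamma(\gamma,F)\,ds.
\]
By Peano's theorem, $\gamma'=\nabla p(\gamma)/(\|\nabla p(\gamma)\|+\epsilon)$ has a global solution starting at $x$. Along it, $\nabla p\cdot\gamma'\ge\|\nabla p\|-\epsilon$, so the two sides differ by at most $\epsilon$. \hfill$\Box$

\head{Proof of Theorem 2} The potentials $P_j=V*f_j$ are $C^\infty$. To see this near a given point, split $f_j$ by a smooth cutoff and use that $V$ has bounded derivatives away from $0$. Let $H$ be the first nonzero homogeneous Taylor term of $P_1-P_1(x_0)$ at $x_0$. Its degree $2l$ is even, because $x_0$ is a local maximum. Fix $e$ with $H(e)\ne0$. Then $\nabla H(e)\ne0$, so $\nabla P_1(x_0+se)=s^{2l-1}a(s)$ with $a$ smooth and $a(0)\ne0$. For small $s$, therefore,
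\[
\|\nabla P_1(x_0+se)\|=\mathrm{sign}(s)A(s),\qquad A(s)=s^{2l-1}\|a(s)\|,
\]
where $A$ is smooth and has a zero of finite order. Put $\phi(s)=K*(f_1-f_2)(x_0+se)$. Equality of the depths gives
\[
\|\nabla P_2(x_0+se)\|^2=A^2+\phi^2-2\,\mathrm{sign}(s)A\phi .
\]
The left side is smooth, so $\mathrm{sign}(s)A\phi$ is smooth. Hence the Taylor series of $A\phi$ at $0$ vanishes, and so does that of $\phi$. Since $\phi$ is analytic, $\phi\equiv0$. The admissible $e$ are dense, so $K*(f_1-f_2)=0$ and $f_1=f_2$.

Now let $f_1$ be real-analytic, and let $B$ be an open unit ball. The integral $\int_{B^c}V(x-y)f_1(y)\,dy$ extends holomorphically in $x$ near the center of $B$, since the profile $\bar V(s)=\int_s^\infty g$ is entire and is bounded in a sector around the positive axis. Let $b=b(x,\theta)$ be the distance from $x\in B$ to $\partial B$ in the direction $\theta$. It is analytic, and hence so is
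\[
\int_BV(x-y)f_1(y)\,dy=\int_{\|\theta\|=1}\int_0^1\bar V(sb)f_1(x+sb\theta)\,b^ds^{d-1}\,ds\,d\theta .
\]
Thus $P_1$ is analytic. It is positive and vanishes at infinity, so it has a maximum and is not flat there. \hfill$\Box$

\head{Notation for Theorem 3} Write $x=r\theta$, with $\theta$ in the unit sphere $S$. Let $B_a=\{r\le a\}$ and $\br{\cdot}=1+\|\cdot\|$. The rotation fields $\Omega_{ij}=x_i\partial_j-x_j\partial_i$, $i<j$, are skew-adjoint on $L^2(S)$, and their span is closed under commutators. We write $\Omega w=(\Omega_{ij}w)$, so that $\|\nabla w\|^2=(\partial_rw)^2+\|\Omega w\|^2/r^2$. A product of $|\alpha|$ such fields is denoted by $\Omega^\alpha$. Put
\[
(v,w)_j=\sum_{|\alpha|\le j}\int_S\Omega^\alpha v\,\Omega^\alpha w\,d\theta,\qquad |w|_j^2=(w,w)_j,\qquad [w]_{j,b}^2=\int_0^\infty\br{r}^{2b}|w|_j^2\,dr,
\]
and $[w]=[w]_{0,-1}$. Thus $|w|_j$ is a function of $r$. It is the $H^j(S)$ norm of $w(r\,\cdot)$, and $|w|_{j+d}$ controls the $C^j(S)$ norm. Finally, $\cI_0p(r\theta)=\int_0^rp(s\theta)\,ds$.

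\head{Lemma 1} (a) The function $\widehat\ell=\widehat K/\widehat V$ is positive, radial and of Schwartz class. Put $Lw=\ell*w$. If $w$ is a nonzero tempered distribution, then $Lw$ is real-analytic and nonzero.

\noindent (b) For all $j,q,a$, we have $\|Lw\|_{C^j(B_a)}\le C[w]$ and
\[
|Lw|_j(r)\le C\int_0^\infty\br{r-r'}^{-q}\,|w|_j(r')\,dr'.
\]
In particular, $[Lw]_{j,b}\le C[w]_{j,b}$.

\noindent (c) There is a bounded, radial, rapidly decreasing function $W$ with $\int W>0$ and the following property. If $P\in C^{2d+2}$ has integrable derivatives of orders $0,\ldots,2d+2$, then $TP=W*(1-\Delta)^{d+1}P$ satisfies $V*TP=P$ and $K*TP=LP$.

\head{Proof of Lemma 1} Craig's formula for the normal tail \cite{Cr} states that $V(x)=\sqrt{2/\pi}\int_0^{\pi/2}K(x/\sin s)\,ds$. So
\[
\widehat V(\xi)=\sqrt{2/\pi}\int_0^{\pi/2}(\sin s)^d\,e^{-\|\xi\|^2\sin^2s/2}\,ds.
\]
This gives $\widehat V\ge c\br{\xi}^{-d-1}$ and $|\partial^\alpha\widehat V|\le C\br{\xi}^{-d-1-|\alpha|}$. Hence $\widehat\ell$ is the product of $e^{-\|\xi\|^2/4}$ and a positive Schwartz function, which proves (a). Also $\widehat W=(1+\|\xi\|^2)^{-d-1}/\widehat V$ is integrable together with all its derivatives, which proves (c). The first bound in (b) follows from the Cauchy--Schwarz inequality. For the second, note that $L$ commutes with $\Omega^\alpha$, and apply Schur's test on $S$, using $r'^{\,d-1}\int_S|\ell(r\theta-r'\theta')|\,d\theta'\le C\br{r-r'}^{-q}$. \hfill$\Box$

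\medskip
Call a function \emph{$n$-high} if, for almost every $r$, it is orthogonal to the spherical harmonics of degree less than $n$. The operators $L$, $\cI_0$ and $\Omega^\alpha$ preserve this property.

\head{Lemma 2} For all sufficiently large $n$, the following hold.

\noindent (a) If $w$ is $n$-high and $[w]_{0,0}<\infty$, then $\int_0^\infty\br{r}^{-1}(w,Lw)_0\,dr\ge-\frac14[w]^2$.

\noindent (b) There is a linear map $\cA$, defined for $n$-high $\varphi$ with $[\varphi]_{0,0}<\infty$ and commuting with rotations, such that $(I+\cI_0L)\cA\varphi=\cI_0\varphi$ and $[\cA\varphi]_{j,-1}\le4[\varphi]_{j,0}$ for all $j$.

\noindent (c) If $\partial_rw+Lw=\varphi$ on $\{r>1\}$ and $j,b\ge0$, then
\[
[w]_{j,b}\le C\big([\varphi1_{r>1}]_{j,b}+[w]_{j+1,b-1}\big).
\]

\head{Proof of Lemma 2} (a) Let $\beta>0$ be smooth and radial, with $\beta^2=r^{1-d}\br{r}^{-1}$ for $r\ge1$. The integral in (a) equals
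\[
\int\beta w\,L(\beta w)\,dx+\int_{B_1}\Big(\frac{r^{1-d}}{\br{r}}-\beta^2\Big)w\,Lw\,dx+\frac12\iint\ell(x-y)\{\beta(x)-\beta(y)\}^2w(x)w(y)\,dx\,dy.
\]
The first term is nonnegative, since $\widehat\ell>0$. The other two are compact quadratic forms for the Hilbert norm $[\,\cdot\,]$. For the second term, this follows from Lemma 1(b). For the third, use the variable $\beta\br{x}^{-1/2}w$, whose $L^2(\R^d)$ norm is at most $C[w]$. In this variable the kernel is bounded by $C\br{x-y}^{-d-1}\br{x}^{-1/2}\br{y}^{-1/2}$, so it defines a compact operator. Any sequence of $n$-high functions $w_n$ with $[w_n]=1$ tends weakly to $0$ as $n\to\infty$. Both compact forms tend to $0$ along it, and (a) follows.

(b) Consider $w+\cI_0Lw=\cI_0\varphi$ on $B_a$, for $n$-high $w\in L^2(dr\,d\theta)$ vanishing outside $B_a$. The operator on the left is the identity plus a compact operator. A solution vanishes at $r=0$ and satisfies $\partial_rw+Lw=\varphi$ for $r<a$. Multiply by $\br{r}^{-1}w$ and integrate with respect to $dr\,d\theta$. The boundary term at $r=a$ is nonnegative, so (a) gives
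\[
\tfrac12[w]^2-\tfrac14[w]^2\le[w]\,[\varphi]_{0,0}.
\]
By the Fredholm alternative there is a unique solution $\cA_a\varphi$, and $[\cA_a\varphi]\le4[\varphi]_{0,0}$. Let $\cA$ be a weak operator limit of $\cA_a$ along a sequence $a\to\infty$. The equation passes to the limit by Lemma 1(b). The limit commutes with rotations, and hence with the $\Omega^\alpha$, which gives the bounds for all $j$.

(c) It suffices to take $j=0$. Let $v\in H^1(\R^d)$ have compact support in $\{r\ge1\}$. Put $\psi=\partial_rv+Lv$ and $Q=\int vLv\,dx$. Since $0<\widehat\ell\le C$ and $\widehat\ell+\|\xi\|^2\ge c$, we have $\|Lv\|_2^2\le CQ$ and
\[
\|v\|_2^2\le C(Q+\|\nabla v\|_2^2)\le C(Q+\|\psi\|_2^2+\|\Omega v/r\|_2^2).
\]
Integration by parts gives $Q=\int v\psi+\frac{d-1}2\int v^2/r\le\|v\|_2(\|\psi\|_2+d\|v/r\|_2)$. Therefore
\begin{equation}\label{ell}
\|v\|_2\le C(\|\psi\|_2+\|v/r\|_2+\|\Omega v/r\|_2).
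\end{equation}
Let $b'=b-(d-1)/2$. Take a smooth radial $\beta$ supported in $\{1\le r\le2a\}$, equal to $r^{b'}$ for $2\le r\le a$, with $|\beta|+r|\beta'|\le Cr^{b'}$ uniformly in $a$. Apply (\ref{ell}) to $v=\beta w$, for which $\psi=\beta\varphi+\beta'w+(L\beta-\beta L)w$. The kernel of the commutator is bounded by $C\br{x-y}^{-d-1}\br{y}^{b'-1}$. So the right side of (\ref{ell}) is at most $C([\varphi1_{r>1}]_{0,b}+[w]_{1,b-1})$. Let $a\to\infty$. The part of $[w]_{0,b}$ coming from $r\le2$ is at most $C[w]_{1,b-1}$. \hfill$\Box$

\head{Odd functions and shapes} Put $m'=m+2d+2$. Fix $n>m'$ for which Lemma 2 holds, and an even integer $k\ge m'+4d+16$. Let $R$ be the rotation by $\pi/n$ in the first two coordinates, and call $\{x_1=x_2=0\}$ the axis. Say that $w$ is \emph{odd} if $w\circ R=-w$. On polynomials of degree less than $n$, the eigenvalues of $R$ are $e^{ij\pi/n}$ with $|j|<n$, and none equals $-1$. Hence odd functions are $n$-high, and smooth odd functions vanish to order at least $n$ at $0$.

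Fix a smooth radial $\chi$, equal to $1$ on $B_1$ and supported in $B_2$. For odd $\psi$, define
\[
\cE\psi=\chi\psi+\cA\big(\partial_r((1-\chi)\psi)-L(\chi\psi)\big),\qquad\cG=L\cE,
\]
whenever the right side of the following bound is finite. By Lemmas 1 and 2,
\begin{equation}\label{E}
\cE\psi=\psi-\cI_0\cG\psi,\qquad[\cE\psi]\le C\big([\chi\psi]_{0,0}+[\partial_r((1-\chi)\psi)]_{0,0}\big).
\end{equation}
If $\psi$ is bounded and does not depend on $r$ for $r\ge1$, then also
\begin{equation}\label{G}
\|\cG\psi\|_{C^j(B_1)}\le C_j\|\psi\|_{L^2(B_2)}.
\end{equation}

A \emph{shape} is a smooth $R$-invariant function $\rho$ on $\R^d\setminus\{0\}$ that has no critical points and equals $r$ outside a compact subset of $\{0<r<1\}$. Its gradient lines run from $0$ to infinity. Let $\gamma_x$ be the gradient line from $0$ to $x$. Define $\cI_\rho p(x)=\int_{\gamma_x}p$, with respect to arc length, and $\cD_\rho=\cI_\rho-\cI_0$. The function $\cD_\rho p$ vanishes near $0$. If $\rho=r$ outside $B_{r_0}$, then $\cD_\rho p$ depends only on $p|_{B_{r_0}}$ and is independent of $r$ for $r\ge r_0$.

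We use two facts about the Leray--Schauder degree \cite[\S8]{De}. First, the degree of $I-\cF$ on a ball is unchanged along a compact homotopy of $\cF$ with no fixed point on the boundary. Second, if $\cC$ is compact and linear and $I-\cC$ is invertible, its degree on a ball about $0$ is $(-1)^l$, where $l$ is the total algebraic multiplicity of the eigenvalues of $\cC$ in $(1,\infty)$. We call this the \emph{index} of $I-\cC$.

\head{Lemma 3} There are $r_0\in(0,1)$ and a shape $\rho$, equal to $r$ outside $B_{r_0}$, with two properties. Each $\rho_t=r+t(\rho-r)$, $0\le t\le1$, is a shape. On the space $\YY$ of odd $C^1$ functions on $B_{r_0}$, the operator $I+\cG\cD_\rho$ is invertible and has index $-1$.

\head{Proof of Lemma 3} \emph{Step 1: two points.} Give $\YY$ the norm $\|p\|_\YY=\|p\|_\infty+\|\nabla p\|_\infty$, with suprema over $B_{r_0}$. Choose $r_0$ so small that $\|\cG\psi\|_\YY\le1/4$ for every $\psi$ as in (\ref{G}) with $\sup|\psi|\le21r_0$. For $y\in B_{r_0}$ off the axis, put
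\[
\nu_y=\sum_{j=0}^{2n-1}(-1)^j\delta_{R^jy},\qquad\phi_y=L(\nu_y-\cA L\nu_y).
\]
The map $y\mapsto\phi_y\in\YY$ is continuous. Since $\cA L\nu_y$ is a function, it differs from $\nu_y$. By Lemma 1(a), $\phi_y$ is not identically zero on $B_{r_0}$. First take $\|y\|=r_0$. As $\phi_y$ is odd, there is an interior point $z$ of $B_{r_0}$, necessarily off the axis, with
\begin{equation}\label{yz}
\phi_y(z)<-\tfrac12\|\phi_y\|_\infty .
\end{equation}
This persists when $y$ is moved slightly inward. So we can fix $z=r_1\theta_1$ and $y=r_2\theta_2$ satisfying (\ref{yz}), with $0<r_1<r_2<r_0$.

\emph{Step 2: two nested tubes.} Let $a>0$ be small and $\delta=a^{2d+1}$. Let $\Lambda\in[\Lambda_0a^{-d},2\Lambda_0a^{-d}]$ be an integer multiple of $\delta$, where $\Lambda_0\ge1$ will be fixed independently of $a$. Let $S_1\subset S_2$ be the open caps in $S$ with center $\theta_1$ and angular radii $\delta/10$ and $\delta$. Regard $r$ as time. Choose a smooth time-dependent vector field $Y_r$ on $S$ whose flow performs the following motions, in this order.
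\begin{itemize}
\item[(i)] During $(r_1,r_1+\delta)$, it moves $S_1$ rigidly through the angle $\delta/2$ and back, $\Lambda/\delta$ times. Here $Y_r$ has compact support in $S_2$.
\item[(ii)] During $(r_1+\delta,r_2-2a)$, it moves $S_2$ rigidly until its center is $\theta_2$. The center follows a fixed path of length at most $2\pi$ that avoids the axis.
\item[(iii)] During $(r_2-2a,r_2-a)$, it dilates the two caps, in normal coordinates at $\theta_2$, to the radii $a/10$ and $a$. During $(r_2+a,r_2+2a)$, it undoes this dilation.
\end{itemize}
The field vanishes at other times and near the ends of these intervals. It is a rotation or dilation field multiplied by a cutoff, which in (ii) and (iii) is supported in a cap of twice the current outer radius. For small $a$, the $2n$ rotated copies of this field have disjoint supports. We add them, to make $Y_r$ invariant under $R$. With $b(r)=\sup_S\|Y_r\|$, the integral of $b$ is at most $\Lambda$ in (i), $2\pi$ in (ii) and $4a$ in (iii).

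Let $Y=\partial_r+Y_r$. The moving caps sweep out an inner and an outer tube in $\R^d\setminus\{0\}$. Their boundaries and the rotated copies of these are pairwise disjoint hypersurfaces tangent to $Y$. We call them walls.

\emph{Step 3: the shape.} Near each wall, let $\sigma$ be the function with $Y\sigma=0$ that equals, for $r<r_1$, the signed angular distance to that wall. Then $\nabla\sigma\ne0$. The function $\zeta=-\partial_r\sigma/\|\nabla\sigma\|^2$ vanishes wherever $Y_r=0$. Take $H\in C_c^\infty(\R)$ with $H(0)=0$ and $H'(0)=1$, and set
\[
\rho=r+\sum_{\rm walls}\epsilon\,\zeta\,H(\sigma/\epsilon).
\]
For small $\epsilon$, depending on $a$, the summands are supported in disjoint neighborhoods of their walls. Also $\rho=r+O(\epsilon)$, and $Y\rho_t=1+O(\epsilon)\ge1/2$ because $Y\sigma=0$. So every $\rho_t$ is a shape. On a wall, $\nabla\rho=\nabla r+\zeta\nabla\sigma$ is orthogonal to $\nabla\sigma$. Hence gradient lines of $\rho$ do not cross walls.

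We have $\|\nabla\rho\|^{-1}\le2\|Y\|\le2+2r_0b(r)$, and $b$ is uniformly continuous. So, for small $\epsilon$, arc length on gradient lines satisfies
\begin{equation}\label{len}
ds\le\{4+2r_0b(\rho)\}\,d\rho .
\end{equation}
The spheres of radii $r_1$, $r_1+\delta$ and $r_0$ are level sets on which $\rho=r$. Each gradient line crosses each of them once.

\emph{Step 4: approximation by rank one.} Let $Z_0=\{r_1<r<r_1+\delta,\ \theta\in S_2\}$, and let $Z$ be the union of its rotated copies. Write
\[
\cD_\rho=\cD'+\cD'',\qquad\cD''p(x)=\int_{\gamma_x\cap Z}p.
\]
A line that misses $Z$ is radial in the shell $r_1<r<r_1+\delta$. By (\ref{len}), every line has length at most $(4+4\pi+8a)r_0\le20r_0$ in $B_{r_0}\setminus Z$. Thus $\sup|\cD'p|\le21r_0\|p\|_\infty$, and
\begin{equation}\label{small}
\|\cG\cD'p\|_\YY\le\tfrac14\|p\|_\infty .
\end{equation}

Let $\lambda(x)$ be the length of $\gamma_x\cap Z_0$. It vanishes outside the outer tube, and $\lambda\le C\Lambda$ by (\ref{len}). In each of the $2\Lambda/\delta$ moves in (i), a line in the inner tube turns about the origin through an angle of at least $\delta/2-\delta/5$. So $\lambda\ge r_1\Lambda/2$ in the inner tube for $r\ge r_1+\delta$. Let $\lambda_1=\lambda1_{|r-r_2|\le2a}$ and $\kappa=\int\lambda_1dx$. Then $\lambda_1$ is supported within $O(a)$ of $y$, and
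\[
c\Lambda_0\le\kappa\le C\Lambda_0,\qquad\|\lambda-\lambda_1\|_{L^2(B_2)}\le C\Lambda\delta^{1/2},
\]
with $c,C>0$ independent of $a$ and $\Lambda_0$. Fix $\Lambda_0$ so that $\kappa\|\phi_y\|_\infty\ge12$.

For a function $\psi$, write $\psi^o=\sum_{j=0}^{2n-1}(-1)^j\psi\circ R^{-j}$. Since $Z_0$ lies within $2\delta$ of $z$, we have $|\cD''p-p(z)\lambda^o|\le C\Lambda\delta\|p\|_\YY$. Also $\cG\lambda_1^o=\int\lambda_1(x)\phi_x\,dx$, and $\Lambda\delta^{1/2}=O(a^{1/2})$. Put $\Pi p=\kappa\,p(z)\phi_y$. By (\ref{G}), $\cG\cD''-\Pi\to0$ in operator norm on $\YY$ as $a\to0$.

\emph{Step 5: the index.} For $0\le\tau\le1$, (\ref{small}) gives $\|(I+\tau\cG\cD')^{-1}\phi_y-\phi_y\|_\infty\le\|\phi_y\|_\infty/3$. By (\ref{yz}),
\[
1+\kappa\,\big((I+\tau\cG\cD')^{-1}\phi_y\big)(z)\le1-\kappa\|\phi_y\|_\infty/6\le-1.
\]
By the inversion formula for rank one perturbations, $I+\tau\cG\cD'+\Pi$ is invertible, and its inverse is bounded uniformly in $\tau$ and $a$. At $\tau=0$ its index is $-1$, since the only nonzero eigenvalue of $-\Pi$ is the simple eigenvalue $-\kappa\phi_y(z)>1$. By homotopy invariance, the index is $-1$ at $\tau=1$. For small $a$, adding $\cG\cD''-\Pi$ changes neither invertibility nor the index. \hfill$\Box$

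\head{Lemma 4} For a sufficiently small $\eta>0$, the functions $M_t=(1+\eta^2\rho_t^2)^{-(d+3)/2}$ satisfy $TM_t\ge c\br{x}^{-d-3}$, with $c>0$ independent of $t\in[0,1]$. Moreover, at a point $x\ne0$ write $\nabla M_t=-se$, with $s>0$ and $\|e\|=1$. Let $p=Lw$, and let $\nabla^\perp w$ be the part of $\nabla w$ orthogonal to $e$. If $|p|<s$ and
\begin{equation}\label{ode}
e\cdot\nabla w=-p\,\Theta,\qquad\Theta=\Big(1+\frac{\|\nabla^\perp w\|^2}{s^2-p^2}\Big)^{1/2},
\end{equation}
then $\|\nabla M_t\pm\nabla w\|=s\Theta\pm p>0$. In particular, (\ref{main}) holds at $x$ with $M=M_t$.

\head{Proof of Lemma 4} The function $\rho_t^2-r^2$ is smooth and supported in $B_1$. Hence, uniformly in $t$ and $\eta\le1$, we have $|\partial^\alpha M_t|\le C\eta M_t$ for $1\le|\alpha|\le2d+2$, and $M_t(x-y)\le C\br{y}^{d+3}M_t(x)$. It follows that $TM_t=(\int W+O(\eta))M_t$, which proves the first claim. For the second,
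\[
\|\nabla M_t\pm\nabla w\|^2=(s\pm p\Theta)^2+(\Theta^2-1)(s^2-p^2)=(s\Theta\pm p)^2.
\]
\hfill$\Box$

\head{The equation along gradient lines} Fix $\eta$ as in Lemma 4. The flow of $\nabla\rho_t/\|\nabla\rho_t\|^2$ defines a diffeomorphism $\Psi_t$ of $\R^d\setminus\{0\}$ that maps rays to gradient lines, satisfies $\rho_t\circ\Psi_t=r$, and is the identity for $r\ge1$. It is smooth in $t$ and commutes with $R$. For $r\le r_1$ it has the form $r\theta\mapsto r\tau_t(\theta)$, with $\tau_t$ a diffeomorphism of $S$. For an odd function $v$, put
\[
w=v\circ\Psi_t^{-1},\qquad p=Lw,\qquad\tilde p=p\circ\Psi_t,\qquad N=\|\nabla\rho_t\|^{-1}\circ\Psi_t .
\]
The norms $[v]$ and $[w]$ are equivalent. We have $s\circ\Psi_t=s_0/N$, where $s_0(r)=(d+3)\eta^2r(1+\eta^2r^2)^{-(d+5)/2}$ is comparable to $\min(r,r^{-d-4})$. Also $\|\nabla^\perp w\|^2\circ\Psi_t$ is a quadratic form in $\Omega v/r$. Its coefficients, like $N$, are smooth and do not depend on $r$ for $r\le r_1$ or $r\ge1$. So (\ref{ode}) becomes
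\begin{equation}\label{flow}
\partial_rv+N\tilde p=s_0\,\Phi(t,r,\theta,U),\qquad U=(\tilde p,\ \Omega v/r)/s_0,
\end{equation}
where $s_0\Phi=-N\tilde p\,(\Theta\circ\Psi_t-1)$. On a fixed neighborhood of $U=0$, the function $\Phi$ is smooth, each of its derivatives is bounded, and it vanishes to third order at $U=0$.

Let $\omega_j(r)=r^n$ for $r\le1$ and $\omega_j(r)=r^{j+1-k}$ for $r\ge1$. Let $\XX$ be the Banach space of odd functions that are continuous from $(0,\infty)$ to $H^k(S)$ and satisfy
\[
\|v\|_\XX=\sup_{r>0}\ \max_{0\le j\le k}\ |v|_j/\omega_j<\infty .
\]
It embeds in the space $\HH$ of odd functions with $[v]<\infty$. For $j\le k$,
\begin{equation}\label{p}
|\tilde p|_k\le Cr^n[v]\quad(r\le2),\qquad|\tilde p|_j\le C\omega_j\|v\|_\XX\quad(r>0).
\end{equation}
The first bound follows from Lemma 1(b) and the oddness of $p$. For the second, write $w=w1_{r<1}+v1_{r\ge1}$. The Schwartz seminorms of $L(w1_{r<1})$ are $O([v])$, and Lemma 1(b) applies to the other part.

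We now regularize (\ref{flow}). Let $J_i$ be the projection onto the spherical harmonics of degree at most $i$. It commutes with the $\Omega^\alpha$. Let $\chi_i(r)\in[0,1]$ be smooth, with compact support in $(0,\infty)$, and equal to $1$ on $[1/i,i]$. Put
\[
U_i=(\tilde p,\ \Omega J_iv/r)/s_0,\qquad\cN_i=\chi_is_0\,J_i\Phi(t,r,\theta,U_i).
\]
Let $\mu(r)=\min(r,r^{-2})$. By (\ref{p}), Sobolev embedding, $n\ge3$ and $k\ge4d+16$,
\begin{equation}\label{U}
\|U_i\|_{C^{k/2+1}(S)}\le C\mu\|v\|_\XX .
\end{equation}
So $\cN_i$ is defined, and is odd, for $v$ in a small ball of $\XX$ that does not depend on $i$ or $t$. On this ball define
\[
\cF_{t,i}(v)=(\cE\psi)\circ\Psi_t,\qquad\psi=-\cD_{\rho_t}p+(\cI_0\cN_i)\circ\Psi_t^{-1}.
\]
Let $\cC_t$ be the linear map obtained by omitting $\cN_i$. By (\ref{E}) and the identity $(\cI_{\rho_t}p)\circ\Psi_t=\cI_0(N\tilde p)$, a fixed point of $\cF_{t,i}$ satisfies
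\begin{equation}\label{reg}
\partial_rv+N\tilde p=\cN_i .
\end{equation}

\head{Lemma 5} There are $\epsilon_0,C>0$, independent of $i$ and $t$, such that the following hold on the ball $\|v\|_\XX\le\epsilon_0$.

\noindent (a) For each $i$, the map $(t,v)\mapsto\cF_{t,i}(v)\in\XX$ is continuous and compact. Each $\cC_t$ is a compact operator from $\HH$ to $\XX$.

\noindent (b) $[\cF_{t,i}(v)-\cC_tv]\le C\|v\|_\XX^3$.

\noindent (c) Every fixed point of $\cF_{t,i}$ satisfies $\|v\|_\XX\le C[v]$.

\noindent These statements remain true if $\chi_i$ is multiplied by a constant in $[0,1]$.

\head{Proof of Lemma 5} (a) Fix $i$. The function $\psi\circ\Psi_t$ vanishes near $0$ and is independent of $r$ for large $r$. It and its first radial derivative have bounded angular derivatives of every order, uniformly in $(t,v)$. For $r\le2$ use $\cE\psi=\psi-\cI_0\cG\psi$. Since $\cG\psi$ is smooth and odd, $(\cI_0\cG\psi)\circ\Psi_t$ and its angular derivatives are $O(r^{n+1})$. For $r\ge2$ we have $\cE\psi=\cA\varphi$, where all the norms $[\varphi]_{j,b}$ are bounded. Lemma 2(b) and repeated use of Lemma 2(c) bound all the norms $[\cA\varphi]_{j,b}$. The equation for $\cA\varphi$ then bounds those of $\partial_r\cA\varphi$. Altogether,
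\begin{equation}\label{comp}
|\cF_{t,i}(v)|_{k+1}\le C_i\min(r^{n+1},r^{-k}),\qquad[\partial_r\cF_{t,i}(v)]_{k+1,0}\le C_i .
\end{equation}
By the Rellich and Arzel\`a--Ascoli theorems, the range is relatively compact in $\XX$. By Lemma 1(b) and (\ref{E}), the map is continuous into $\HH$, and hence into $\XX$. The same argument applies to $\cC_t$, for which only a bound on $[v]$ is needed.

(b) Expand $\Omega^\alpha\Phi(t,r,\theta,U_i)$ by the chain rule, for $|\alpha|\le k$. Since $\Phi$ vanishes to third order, each term is bounded by a constant times a product of at least three factors $\|\Omega^{\alpha'}U_i\|$. At most one factor has $|\alpha'|>k/2$. By (\ref{U}), for $j<k$,
\begin{equation}\label{low}
|\cN_i|_j\le Cs_0\mu^2\|v\|_\XX^2|U_i|_j\le C(1+r^{-1})\mu^2\omega_j\|v\|_\XX^3 .
\end{equation}
In particular $[\cN_i]_{0,0}\le C\|v\|_\XX^3$, and (b) follows from (\ref{E}).

(c) We first show that
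\begin{equation}\label{top}
|(v,\cN_i)_k|\le C(1+r^{-1})\mu^2\omega_k^2\|v\|_\XX^4 .
\end{equation}
We have $(v,\cN_i)_k=\chi_is_0(J_iv,\Phi)_k$. The only terms with $k+1$ derivatives on $v$ are
\[
\chi_ir^{-1}\int_S(\partial_{U_l}\Phi)\,(\Omega^\alpha J_iv)\,(\Omega^\alpha\Omega_lJ_iv)\,d\theta,\qquad|\alpha|=k,
\]
where $\Omega_l$ is a rotation field and $U_l$ is the corresponding argument of $\Phi$. Commuting $\Omega_l$ past $\Omega^\alpha$ produces terms of order $k$. What remains contains $\frac12\Omega_l(\Omega^\alpha J_iv)^2$ and is integrated by parts. By (\ref{U}), the $C^1(S)$ norm of $\partial_{U_l}\Phi(t,r,\cdot,U_i)$ is at most $C\mu^2\|v\|_\XX^2$, so these terms obey (\ref{top}). As in (b), all other terms are at most $C\mu^2\|v\|_\XX^2|v|_k(|\tilde p|_k+|v|_k/r)$. This proves (\ref{top}).

Now let $v$ be a fixed point, and put $Q^2=\|v\|_\XX[v]+\|v\|_\XX^4$. Note that $[v]+\|v\|_\XX^3\le CQ$. For $r\le2$, (\ref{p}), (\ref{reg}) and (\ref{top}) give $\partial_r|v|_k^2\le Cr^{2n}Q^2$. Hence
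\begin{equation}\label{in}
|v|_k\le Cr^nQ\qquad(r\le2).
\end{equation}
Let $\bar v=v1_{r\ge1}$. On $\{r>1\}$ we have $\partial_r\bar v+L\bar v=\varphi$, with $\varphi=\cN_i-L(w1_{r<1})$. By (\ref{low}) and (\ref{top}),
\begin{equation}\label{phi}
|(v,\varphi)_k|\le Cr^{-2}Q^2\quad(r>1),\qquad[\varphi1_{r>1}]_{j,k-1-j}\le CQ\quad(j<k).
\end{equation}
Take the $(\cdot,\cdot)_k$ product of this equation with $\br{r}^{-1}\bar v$, and integrate over $r>1$. All integrals converge by (\ref{comp}). Lemma 2(a), applied to each $\Omega^\alpha\bar v$, gives
\[
\tfrac14[\bar v]_{k,-1}^2\le\tfrac14|v|_k^2(1)+\int_1^\infty\br{r}^{-1}(v,\varphi)_k\,dr\le CQ^2 .
\]
Lemma 2(c), used for $j=k-1,\ldots,0$ in turn, now gives $[\bar v]_{j,k-1-j}\le CQ$ for all $j\le k$. The same bounds hold for $L\bar v$. For $r\ge2$, these bounds and (\ref{phi}) yield
\[
|v|_j^2(r)\le\int_{r-1}^r\big\{|v|_j^2+2|(v,\varphi-L\bar v)_j|\big\}\,dr'\le C\omega_j^2(r)Q^2 .
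\]
Together with (\ref{in}), this shows that $\|v\|_\XX^2\le C\|v\|_\XX[v]+C\|v\|_\XX^4$. For small $\epsilon_0$, (c) follows. \hfill$\Box$

\head{Proof of Theorem 3} \emph{Step 1: the regularized equation.} We have $\cC_0=0$. Also $\cC_1=\mathcal P\mathcal Q$, where $\mathcal Qv=L(v\circ\Psi_1^{-1})|_{B_{r_0}}$ is smooth and odd, and $\mathcal Pp=-(\cE\cD_\rho p)\circ\Psi_1$. As in Lemma 5(a), $\mathcal P$ maps smooth odd functions into $\XX$. The reverse product $\mathcal Q\mathcal P$ is $-\cG\cD_\rho$, whose generalized eigenvectors in $\YY$ for nonzero eigenvalues are smooth by (\ref{G}). So the two products have the same nonzero eigenvalues, with the same algebraic multiplicities. By Lemma 3, $I-\cC_1$ is invertible on $\XX$ and has index $-1$. It is also invertible on $\HH$, with inverse $I+(I-\cC_1)^{-1}\cC_1$.

Suppose that $t\in\{0,1\}$, $\tau\in[0,1]$, $\|v\|_\XX\le\epsilon_0$ and $v=\cC_tv+\tau(\cF_{t,i}(v)-\cC_tv)$. Then Lemma 5 gives
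\[
\|v\|_\XX\le C[v]\le C'[(I-\cC_t)v]\le C''\|v\|_\XX^3 .
\]
Hence, for every sufficiently small $\epsilon>0$ and all $i$, no such $v$ has $\|v\|_\XX=\epsilon$. The degree of $I-\cF_{t,i}$ on the ball of radius $\epsilon$ is therefore $1$ for $t=0$ and $-1$ for $t=1$. By homotopy invariance, there are $t_i\in[0,1]$ and $v_i$ with
\[
v_i=\cF_{t_i,i}(v_i),\qquad\|v_i\|_\XX=\epsilon .
\]

\emph{Step 2: the limit.} By (\ref{p}), (\ref{reg}) and (\ref{low}), $|\partial_rv_i|_{k-1}$ is locally bounded in $r$, uniformly in $i$. Along a subsequence, $t_i\to t$ and $v_i\to v$ in $H^{k-1}(S)$, locally uniformly in $r>0$. Then $J_iv_i\to v$ in the same sense, and $|v|_j\le\epsilon\omega_j$ for $j\le k$. By dominated convergence, $[v_i-v]\to0$. Lemma 5(c) gives $[v]\ge\epsilon/C$, so $v\ne0$. By Lemma 1(b), the functions $\tilde p$ converge locally uniformly. So $v$ solves (\ref{flow}).

\emph{Step 3: regularity.} Let $\omega=\min(r^n,r^{-d-4})$, and consider derivatives formed from the fields $\Omega_{ij}$ and $r\br{r}^{-1}\partial_r$. We claim that all such derivatives of $v$ of order at most $m'$ are continuous and $O(\epsilon\omega)$, with constants independent of $\epsilon$ and $t$.

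For purely angular derivatives, this follows from Sobolev embedding and the choice of $k$. The same bound holds for all derivatives of $\tilde p$ of order at most $m'$, because $p=\ell*w$ is smooth and odd, and $|w|\le C\epsilon\br{x}^{d+1-k}$. Now use induction on the number of radial derivatives. By (\ref{flow}), a derivative of $v$ with $l+1$ radial factors is expressed through derivatives of $\tilde p$ and $U$. These involve derivatives of $v$ with at most $l$ radial factors and no larger total order. So the derivatives of $U$ that occur are $O(\epsilon r^{n-2})$ for $r\le1$ and $O(\epsilon)$ for $r\ge1$. After multiplication by $r\br{r}^{-1}s_0$, both bounds become $O(\epsilon\omega)$, which proves the claim.

Since $n>m'$, the function $w=v\circ\Psi_t^{-1}$, with $w(0)=0$, belongs to $C^{m'}(\R^d)$. It is odd and nonzero, $w=O(r^n)$ at the origin, and $|\partial^\alpha w|\le C\epsilon\br{x}^{-d-3}$ for $|\alpha|\le m'$.

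\emph{Step 4: the densities.} It follows that $Tw\in C^m$, with $|\partial^\alpha Tw|\le C\epsilon\br{x}^{-d-3}$ for $|\alpha|\le m$. The derivatives of $TM_t$ are also $O(\br{x}^{-d-3})$. Take $\epsilon$ so small that $|Tw|<TM_t$, and that $|p|<s$ away from $0$. This is possible by Lemma 4 and (\ref{U}). As $Tw$ is odd, $\int Tw=0$. With $c=1/\int TM_t$, the functions
\[
f_1=c\,T(M_t+w),\qquad f_2=c\,T(M_t-w)=f_1\circ R
\]
are densities satisfying (a). By Lemma 1(c), their potentials are $c(M_t\pm w)$, so $f_1\ne f_2$, and their depths are
\[
c\,\{L(M_t\pm w)-\|\nabla M_t\pm\nabla w\|\}.
\]
By Lemma 4, these agree for $x\ne0$, and by continuity also at $0$. Lemma 4 also shows that the potentials have no critical point other than $0$. At $0$ their gradients vanish and their Hessians equal that of $cM_t$, which is negative definite. This proves (b).

Finally, $\Gamma(x,F_2)=\Gamma(Rx,F_1)$, so the common depth function is $R$-invariant. If $X\sim F_1$, then $R^{-1}X\sim F_2$, and these two random vectors have the same feature vector. This proves (c). \hfill$\Box$

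\head{Proof of Theorem 4} Choose a common Lebesgue point $x$ of the densities with $f_1(x)\ne f_2(x)$. The functions
\[
p(h)=K_h*(f_1-f_2)(x),\qquad A_j(h)=\big\|E_{F_j}[K_h(x-X)u(x-X)]\big\|^2
\]
are real-analytic on $(0,\infty)$. As $h\to0$, we have $p(h)\to f_1(x)-f_2(x)$, and $A_j(h)\to0$ because $\int Ku=0$. If the two depths agree at $x$, then $p=\sqrt{A_1}-\sqrt{A_2}$, and so
\[
(p^2-A_1-A_2)^2-4A_1A_2=0 .
\]
The left side is analytic in $h$ and has a nonzero limit at $0$. It therefore has only finitely many zeros in $(0,H]$. \hfill$\Box$

\end{document}
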